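# A SMOOTHING NEWTON METHOD WITH A UNIVERSAL GLOBAL RATE ON RANDOM SUBSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of Newton systems needed to minimize a convex function over a uniformly random $n$-dimensional subspace of $R^N$. The function is arbitrary, subject to being smooth and coercive with positive definite Hessians. We give a smoothing Newton method for which, with high probability, each system multiplies the squared distance from the solution to the span of the computed directions by at most $1/2+\eta$, for any fixed $\eta>0$. The only further hypothesis is that the Hessian at the solution has no very large spectral gap at its $n$th eigenvalue. Condition numbers up to $N^2$ divided by logarithmic factors are allowed when $n/N$ stays away from 0 and 1. In that regime, a sum of $m$ Euclidean norms in fixed dimension $d\ge2$, with a Gaussian matrix and any fixed right-hand side, is minimized to relative error $\varepsilon\ge\exp(-c\sqrt{m/\log m})$ with $3\log_2(1/\varepsilon)+O(1)$ systems, except with probability exponentially small in $m$. Only Newton systems are counted. Their weight matrices are dense Gaussian integrals that do not involve the random matrix. The proof rests on a comparison between the densities of minimizers over random subspaces and over random circular cones.

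**Key words.** sum of norms, smoothing Newton method, global convergence rate, random subspace, conic intrinsic volumes

**AMS subject classifications.** 90C25, 90C33, 65K05, 52A22

## 1. Introduction

We study the number of linear systems needed to minimize a sum of Euclidean norms,

$$\min_{x\in R^n} f(x)=\sum_{i=1}^m\|b_i-A_i^Tx\|,\tag{1.1}$$

where $b_i\in R^d$ and $A=[A_1,\dots,A_m]$ has rank $n$. With $N=md$ and $u=A^Tx$, this is an instance of

$$\min_{u\in W}F(u),\qquad W=\operatorname{range}A^T\subset R^N,\tag{1.2}$$

with $F$ convex. By a *Newton system* we mean a weighted least squares problem

$$ADA^Tx=Av,\qquad D\succ0,\tag{1.3}$$

with one right-hand side.

Overton [16] gave a quadratically convergent method for (1.1). Qi and Zhou [19], building on [18], smoothed a projection equation expressing the optimality conditions. They obtained global convergence, and quadratic convergence under a nonsingularity hypothesis at the solution. These results do not bound the number of iterations before the fast local phase. The interior-point method of Xue and Ye [21] has such a bound, but it grows like $\sqrt m$. Polynomial dependence on the dimension remains in the bound of Lee and Sidford [13] for linear programming, in the recent bound of Dai et al. [7] for a smoothing Newton method, and in the probabilistic analyses [3, 8]. Observed counts are far smaller [2], and were below 15 in every test of [19].

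In this paper we show that, when $W$ is uniformly distributed, a hypothesis at the solution yields a *global* rate that is the same for all convex functions. This covers matrices $A$ with independent standard Gaussian entries. Nothing is random except $W$, and no limit is taken. There are three main results.

* Let $F$ be smooth and coercive with $\nabla^2F\succ0$. Suppose that the *width* of its Hessian at the solution, defined in section 2, exceeds a large multiple of $K^2\log N$. Then, with high probability, each of $K$ Newton systems multiplies the squared primal and dual errors by at most $1/2+\eta$. The errors are the distances to the computed subspaces (Theorem 4.3).
* For (1.1) with fixed $d\ge2$ and $n/N$ bounded away from 0 and 1, the width hypothesis holds with high probability for every fixed $b\ne0$. Relative error $\varepsilon\ge\exp(-c\sqrt{m/\log m})$ then costs $3\log_2(1/\varepsilon)+O(1)$ systems (Theorem 5.2). No strict complementarity is assumed, and $b$ may be sparse or badly scaled.
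* In the same regime of $n/N$, any convex $L$-Lipschitz function with a minimizer on $W$ of norm at most $R$ is minimized to error $2\varepsilon LR$ with $3\log_2(1/\varepsilon)+O(1)$ systems, with high probability, if $\varepsilon\ge C\log^3N/N$ (Theorem 5.3).

These are bounds on accesses to $A$ through (1.3). We do not bound the work of forming $D$ and $v$.

The closest earlier analysis is that of Celentano et al. [5], who predict the trajectories of iterations with strongly convex, smooth subproblems on Gaussian data. They combine Bolthausen's conditioning technique [4] with Gordon's comparison [11, 20]. We also condition on past iterates, and our circular cones are Gordon's auxiliary problem. Our comparison, Theorem 2.3, concerns the density of the minimizer rather than the optimal value, so it has no constants depending on $F$. Its proof is a local form of the Crofton and Steiner formulas [1, 14]. Smoothing a projection by convolution is due to Chen and Mangasarian [6], and conditional Gaussian means play a similar role in optimal first-order methods [15].

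Section 2 contains the comparison theorem, and section 3 studies smoothed projections onto cones. The method is analyzed in section 4 and applied in section 5. Section 6 lists what remains open.

Concerning notation, $P_E$ is the orthogonal projector onto a subspace $E$, and $G$ is a standard Gaussian vector. The uniform probability measure on the sphere of radius $\sqrt N$ is $\nu$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are absolute, while $c_\eta>0$ depends only on $\eta$. We use two known results.

LEMMA 1.1. *Let $h$ be locally Lipschitz with $\|\nabla h\|\le\Lambda$ almost everywhere, where $\Lambda$ is $O(1)$-Lipschitz, $\mathbb E\Lambda(G)^2=O(S)$, and $S\ge1$. Then*

$$\log\mathbb E\exp\big(t(h(G)-\mathbb Eh(G))\big)\le Ct^2S\qquad(|t|\le c).$$

*Hence $\mathbb P(|h(G)-\mathbb Eh(G)|\ge\eta S)\le2\exp(-c\eta^2S)$ for $0<\eta\le1$.*

This follows from the Maurey–Pisier inequality $\mathbb E\exp(t(h-\mathbb Eh))\le\mathbb E\exp(\pi^2t^2\|\nabla h\|^2/8)$ and Gaussian concentration of $\Lambda$; see [17].

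THEOREM 1.2 (see [1, 14]). *Let $\mathcal C\subset R^N$ be a closed convex cone that is not a subspace, with projection $\Pi_{\mathcal C}$. There is a random variable $V\in\{0,\dots,N\}$ such that $\|\Pi_{\mathcal C}(G)\|^2$ is distributed as $\chi^2_V$ and, for a uniform $n$-dimensional subspace $W$,*

$$\mathbb P(V>N-n)\le\mathbb P(W\cap\mathcal C\ne\{0\})\le\mathbb P(V\ge N-n).$$

The mean $\operatorname{sd}(\mathcal C)=\mathbb EV=\mathbb E\|\Pi_{\mathcal C}(G)\|^2$ is the statistical dimension of $\mathcal C$.

## 2. Some preliminaries

For $H\succeq0$ with eigenvalues $\lambda_j$, and for $\theta>0$, put

$$p_j=\frac{\theta\lambda_j}{1+\theta\lambda_j},\qquad n_H(\theta)=\sum_jp_j,\qquad \omega_H(\theta)=\sum_jp_j(1-p_j).$$

If $H\succ0$, exactly one $\theta$ satisfies $n_H(\theta)=n$. The value of $\omega_H$ there is the *width* $\omega_n(H)$. When $n$ and $N-n$ are large, a small width means that about $n$ eigenvalues are much larger than all the others.

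LEMMA 2.1. *Let $H\succ0$ have order $N$ and condition number $\kappa$.*

(i) $|\omega_n(H)-\omega_H(\theta)|\le|n_H(\theta)-n|$ *for every $\theta$.*

(ii) *If $n_H(1)=n$, then $|n_H(\theta)-n|\ge(1-e^{-|\log\theta|})\,\omega_n(H)$.*

(iii) *If $\tilde H\succeq0$ and $H-\tilde H$ has rank $r$, then $n_H-n_{\tilde H}$ and $\omega_H-\omega_{\tilde H}$ are $O(r)$.*

(iv) $\frac12\min\{n,\,N-n,\,\sqrt{n(N-n)/\kappa}\}\le\omega_n(H)\le\min\{n,N-n\}$.

*Proof.* As functions of $\log\theta$, we have $n_H'=\omega_H$ and $|\omega_H'|\le\omega_H$. This gives (i) and (ii). The matrices $(I+\theta H)^{-1}$ and $(I+\theta\tilde H)^{-1}$ lie between 0 and $I$ and differ by rank $r$, which gives (iii).

The upper bound in (iv) is immediate. Also, $\omega_n(H)$ is at least $n(1-p_{\max})$ and at least $(N-n)p_{\min}$. This suffices if $p_{\max}\le1/2$ or $p_{\min}\ge1/2$. Otherwise use $p_{\min}(1-p_{\max})=p_{\max}(1-p_{\min})/\kappa\ge1/(4\kappa)$. ∎

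Call $F$ *admissible* if it is $C^\infty$ and coercive and $\nabla^2F\succ0$ everywhere. The *solution pair* of $(F,W)$ consists of the minimizer $u^*$ of (1.2) and $y^*=\nabla F(u^*)\in W^\perp$. If $\nabla F(0)=0$, both vanish. Otherwise both are nonzero for almost every $W$.

LEMMA 2.2. *Let $U\subset W$ and $Y\subset W^\perp$ have dimension $k$, and let $E=(U+Y)^\perp$. If $F$ is admissible, then so is the reduced function*

$$F_E(v)=\min_{p\in U}F(p+v),\qquad v\in E.$$

*The solution pair of $(F_E,W\cap E)$ is $(P_Eu^*,P_Ey^*)$. The Hessian of $F_E$ at $P_Eu^*$, extended by zero, differs from $\nabla^2F(u^*)$ by rank $O(k)$.*

*Proof.* The minimizing $p$ is smooth in $v$ by the implicit function theorem. The gradient of $F_E$ is $P_E\nabla F(p+v)$. Its Hessian is the Schur complement of the $U$-block in the compression of $\nabla^2F$ to $U+E$. Finally, $W=U\oplus(W\cap E)$. ∎

Now let $F$ be admissible with $\nabla F(0)\neq0$, and let $W$ be uniform with $2\le n\le N-2$. Write $y=\nabla F(u)$ and $H=\nabla^2F(u)$. Almost surely $u^*$ belongs to

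$$\Sigma=\{u:\ u\ne0,\ y\ne0,\ u^Ty=0\}.$$

For $u\in\Sigma$ define $E'=\{u,y\}^\perp$ and

$$\bar u=\sqrt{N-n}\,\frac u{\|u\|},\quad \bar y=\sqrt n\,\frac y{\|y\|},\quad g(u)=\bar u+\bar y,\quad \theta(u)=\frac{\sqrt n\,\|u\|}{\sqrt{N-n}\,\|y\|}.\tag{2.1}$$

Put $\Delta(u)=|n_H(\theta(u))-n|$. The point $u$ minimizes $F$ over a circular cone of fixed aperture with axis $g(u)$. The next theorem says that the density of this axis exceeds the uniform density by at most a polynomial factor.

THEOREM 2.3.

(i) *The map $g$ is injective on $\Sigma$, and every Borel set $B\subset\Sigma$ satisfies*

$$\mathbb P(u^*\in B)\le N^C\,\nu(g(B))\,\sup_{u\in B}\exp\Big(-\frac{c\,\Delta(u)^2}{1+\Delta(u)+\omega_n(H)}\Big).$$

(ii) *Given $u^*$, the subspace $W'=W\cap E'$ has a density with respect to the uniform law on $(n-1)$-dimensional subspaces of $E'$. Its $L^p$ norm is at most $(3N)^p$ for each integer $p\ge2$.*

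*Proof.* Put $\delta=n/N$, $e_u=u/\|u\|$, $e_y=y/\|y\|$, $g_0=g/\sqrt N$, and $h=\sqrt\delta\,e_u-\sqrt{1-\delta}\,e_y$. Then $g_0,h$ are orthonormal, and

$$e_u=\sqrt{1-\delta}\,g_0+\sqrt\delta\,h,\qquad e_y=\sqrt\delta\,g_0-\sqrt{1-\delta}\,h.$$

If $g(u)=g(\hat u)$, then $e_u^Te_{\hat y}=e_{\hat u}^Te_y=\sqrt{\delta(1-\delta)}(1-h^T\hat h)\ge0$. Thus $(u-\hat u)^T(y-\hat y)\le0$, and strict convexity gives $u=\hat u$.

The derivative of $u^Ty$ along $e_u$ is $\|u\|e_u^THe_u>0$. Hence $\Sigma$ is a hypersurface, and a tangent vector $\xi$ is determined by $\xi_y=e_y^T\xi$ and $\xi'=P_{E'}\xi$. We compute Jacobians in these coordinates. Define $H'\succ0$ on $E'$ by

$$v^TH'v=\min_{t}\,(v+tu)^TH(v+tu).\tag{2.2}$$

If $\xi_y=0$, tangency means $u^TH\xi=0$, and then $P_{E'}H\xi=H'\xi'$.

The derivative of $g_0$ has component $-\xi_y/\|u\|$ along $h$. When $\xi_y=0$, its component in $E'$ is $(a_1H'+a_2I)\xi'$, where $a_1=\sqrt\delta/\|y\|$ and $a_2=\sqrt{1-\delta}/\|u\|$. So the Jacobian of $g_0$ is

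$$\|u\|^{-1}\det(a_1H'+a_2I).\tag{2.3}$$

The map $(u,W')\mapsto W=\operatorname{span}(u)+W'$ is smooth and injective, and its range has full measure. Identify the tangent space of the Grassmannian at $W$ with the linear maps $W\to W^\perp$. The derivative has four blocks:

* from $e_u$ to $e_y$, it is $\xi_y/\|u\|$;
* from $e_u$ to $E'\cap W^\perp$, it is the projection of $\xi'/\|u\|$;
* from $W'$ to $e_y$, it is $-P_{W'}H'\xi'/\|y\|$ when $\xi_y=0$;
* the remaining block is the only one affected by a motion of $W'$ with $u$ fixed, and it reproduces that motion.

The Jacobian is therefore

$$\|u\|^{-(N-n)}\|y\|^{-(n-1)}\det(H'|_{W'}),\tag{2.4}$$

where $H'|_{W'}$ is the compression of $H'$ to $W'$. By the Cauchy–Binet formula,

$$\det(H'|_{W'})=\sum_{|I|=n-1}\lambda_I\,\zeta_I^2.\tag{2.5}$$

Here $\lambda_I$ is a product of eigenvalues of $H'$, and the $\zeta_I$ are the normalized Plücker coordinates of $W'$ in an eigenbasis. Under the uniform law each $\zeta_I^2$ has mean $\binom{N-2}{n-1}^{-1}$.

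Let $s_j$ be the area of the unit sphere of $R^j$. The Grassmannian has volume $s_1\cdots s_N/(s_1\cdots s_n\cdot s_1\cdots s_{N-n})$. Integrating (2.4) over $W'$ and dividing by (2.3), we find that $g(u^*)$ has $\nu$-density

$$\frac{s_ns_{N-n}}{s_{N-1}\binom{N-2}{n-1}\delta^{(n-1)/2}(1-\delta)^{(N-n-1)/2}}\cdot\frac{\theta^{n-1}\sum_I\lambda_I}{\det(I+\theta H')}$$

on $g(\Sigma)$, where $\theta=a_1/a_2=\theta(u)$. The first factor is at most $N^C$ by Stirling's formula. The second is the probability that a sum of independent Bernoulli variables equals $n-1$. This sum has mean $n_{H'}(\theta)$ and variance $\omega_{H'}(\theta)$. Bernstein's inequality and Lemma 2.1(i), (iii) now prove (i).

By (2.4), the density in (ii) is proportional to (2.5). By Minkowski's inequality its $L^p$ norm is at most $\|\zeta_I^2\|_p/\|\zeta_I^2\|_1$. Represent a uniform $W'$ as the row space of a Gaussian matrix $X$. Then $(\det X_I)^2=\zeta_I^2\det(XX^T)$ with independent factors, so the ratio is at most the same ratio for $(\det X_I)^2$. The latter variable is a product of independent $\chi_j^2$ variables, $1\le j<n$. The $p$th power of its ratio is

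$$\prod_{j=1}^{n-1}\prod_{i=0}^{p-1}\Big(1+\frac{2i}j\Big)\le(3N)^{p^2}.\qquad∎$$

## 3. Smooth approximations to the projection onto a cone

Let $\mathcal C$ be a closed convex cone, not a subspace, and write $\Pi=\Pi_{\mathcal C}$. Almost everywhere, $\Pi'$ is symmetric with $0\preceq\Pi'\preceq I$. We use the smoothing function $\phi(s)=\mathbb E\,\Pi(s+G)$. No smoothing parameter is needed, because $\Pi$ is positively homogeneous. Put

$$M=\phi(0),\qquad Q=\phi'(0)=\mathbb E\,\Pi'(G)=\mathbb E\,\Pi(G)G^T,\qquad \rho=\operatorname{tr}(Q-Q^2).$$

PROPOSITION 3.1. *We have $\operatorname{tr}Q=\operatorname{sd}(\mathcal C)$ and*

$$\rho=\mathbb E\|\Pi(G)-QG\|^2=\min_{L\in R^{N\times N}}\mathbb E\|\Pi(G)-LG\|^2,\qquad \rho/2\le\|M\|^2\le\rho.$$

*Proof.* The first identity follows from $\|\Pi(x)\|^2=x^T\Pi(x)$. The formulas for $\rho$ follow because $QG$ is the linear term of the Hermite expansion of $\Pi(G)$. The remainder $\Pi(G)-M-QG$ contains only terms of degree at least two. Hence

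$$\rho-\|M\|^2=\mathbb E\|\Pi(G)-M-QG\|^2\le\tfrac12\mathbb E\operatorname{tr}(\Pi'(G)-Q)^2\le\rho/2.\qquad∎$$

Define

$$w(x)=\Pi(x)-Qx,\qquad z(x)=(I-Q)\Pi(x),\qquad \Lambda(x)=\|w(x)\|+\|(Q-Q^2)^{1/2}x\|.$$

The function $\Lambda$ is 2-Lipschitz and $\mathbb E\Lambda(G)^2\le4\rho$. Substituting $\Pi(x)=Qx+w(x)$ gives

$$\|z(x)\|^2\le\Pi(x)^Tz(x)\le\Lambda(x)^2.\tag{3.1}$$

Since $\mathcal C$ is a cone,

$$\Pi(x+t\Pi(x))=(1+t)\Pi(x)\quad(t>-1),\qquad\text{so}\qquad\Pi'(x)\Pi(x)=\Pi(x).\tag{3.2}$$

The tail bounds for $V$ in [1, 14] have variance proxy of order $\min\{\operatorname{sd}(\mathcal C),N-\operatorname{sd}(\mathcal C)\}$; see also [10]. We need the proxy $\rho$, which is never larger and can be much smaller.

PROPOSITION 3.2. *If $S\ge\max\{1,\rho\}$ and $0\le t\le S$, then*

$$\mathbb P(|V-\operatorname{sd}(\mathcal C)|\ge t)\le2\exp(-ct^2/S).$$

*Proof.* For $|\lambda|\le c$, put $\xi=(1-e^{-2\lambda})/2$ and $T=(I-2\xi Q)^{-1/2}$. Let $h(x)=\|\Pi(x)\|^2-x^TQx=x^Tw(x)$, so that $\nabla h=2w$. Theorem 1.2 and a change of variables give

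$$\mathbb Ee^{\lambda V}=\mathbb E\exp(\xi\|\Pi(G)\|^2)=\det T\cdot\mathbb E\exp(\xi h(TG)).$$

Convexity of $q\mapsto-\frac12\log(1-2\xi q)$ on $[0,1]$ gives $\log\det T\le\lambda\operatorname{tr}Q$.

Put $s=e^\lambda-1$ and $\tilde x=x+s\Pi(x)$. On $[0,1]$ we have $(1-2\xi q)^{-1/2}=1+sq+O(\lambda^2q(1-q))$. Thus $\|Tx-\tilde x\|=O(|\lambda|\Lambda(x))$. By (3.2), $w(\tilde x)=w(x)+sz(x)$, so $\|w\|=O(\Lambda(x))$ on the segment from $\tilde x$ to $Tx$.

Consequently the gradient of $x\mapsto h(Tx)$ has norm $O(\Lambda(x))$. Using (3.1) and $x^Tz(x)=\Pi(x)^Tw(x)$, we also obtain

$$h(Tx)=h(\tilde x)+O(|\lambda|\Lambda(x)^2)=h(x)+2s\,\Pi(x)^Tw(x)+O(|\lambda|\Lambda(x)^2).$$

Since $\mathbb Eh(G)=0$ and $\mathbb E\,\Pi(G)^Tw(G)=\rho$, it follows that $\mathbb Eh(TG)=O(|\lambda|\rho)$. Lemma 1.1 now yields $\log\mathbb E\exp(\lambda(V-\operatorname{tr}Q))\le C\lambda^2S$. Chernoff's bound finishes the proof. ∎

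We next attach a cone to an admissible $F$ with $\nabla F(0)\ne0$. For $\min F\le a<F(0)$, let $\mathcal C_a$ be the cone generated by $\{F\le a\}$. These cones increase continuously from a ray toward a half-space, so their statistical dimensions fill $[1/2,N-1/2)$.

A *critical cone* of $F$ is a cone $\mathcal C_a$ with $\operatorname{sd}(\mathcal C_a)=N-n$. It depends on $F$ and $n$ only. Both it and its polar have interior points, so $0\prec Q\prec I$ and $M\neq0$. From now on $\Pi,M,Q,\rho$ refer to this cone. Note that $\rho\le\min\{n,N-n\}$.

PROPOSITION 3.3. *Let $0<\eta<1/2$ and $\max\{1,\rho\}\le S\le\min\{n,N-n\}$. Evaluate (2.1) at $u^*$ and put $\bar w=\bar u-Qg$. Except with probability $N^C\exp(-c_\eta S)$, each of*

$$\begin{gathered}\|\bar w\|^2-\rho,\qquad g^T(Q-Q^2)g-\rho,\qquad M^T\bar w-\|M\|^2,\\ M^Tg,\qquad M^TQg,\qquad \bar w^Tg,\qquad \bar w^TQg\end{gathered}\tag{3.3}$$

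*is $O(\eta S)$. In that case*

$$\bar u^T(I-Q)\bar u=O(S),\qquad \bar y^TQ\bar y=O(S).\tag{3.4}$$

*Proof.* For cones $\mathcal C_1\subset\mathcal C_2$ with projections $\Pi_1,\Pi_2$, the projection inequality gives

$$\|\Pi_2(x)-\Pi_1(x)\|^2\le\|\Pi_2(x)\|^2-\|\Pi_1(x)\|^2.\tag{3.5}$$

Choose level cones $\mathcal C_\pm$ with statistical dimensions $N-n\pm\eta^2S$. By (3.5) and Proposition 3.1, their values of $\rho$ are at most $3S$. By Theorem 1.2 and Proposition 3.2, $W$ meets $\mathcal C_+$ nontrivially and $\mathcal C_-$ trivially, except with probability $4\exp(-c_\eta S)$.

On this event $\mathcal C^*=\mathcal C_{F(u^*)}$ lies between $\mathcal C_-$ and $\mathcal C_+$. Moreover $\bar u\in\mathcal C^*$, the vector $\bar y$ lies in the polar of $\mathcal C^*$, and $\bar u\perp\bar y$. Hence $\bar u=\Pi_{\mathcal C^*}(g)$.

Replace $(g,\bar w)$ in (3.3) by $(x,w(x))$. The seven resulting functions have Gaussian mean zero and gradients of norm $O(\Lambda+\sqrt S)$. The gradient bound is immediate except for $w^TQx$. By (3.2), the gradient of that function is

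$$Qw+(\Pi'-Q)(\Pi-w)=Qw+z-(\Pi'-Q)w,$$

which is $O(\Lambda)$ by (3.1). The function $\Psi=\|\Pi_+\|^2-\|\Pi_-\|^2$ has mean $2\eta^2S$ and gradient $2(\Pi_+-\Pi_-)$. Thus Lemma 1.1 applies to all eight functions.

Apart from the subtracted constants, these functions are positively homogeneous. Since $\|G\|/\sqrt N$ concentrates at 1, the estimates transfer to $\nu$. By Theorem 2.3(i) they transfer to $g$. So, with the stated probability, $\Psi(g)=O(\eta^2S)$ and (3.3) holds with $w(g)$ in place of $\bar w$.

Finally put $v=\bar w-w(g)=\bar u-\Pi(g)$. By (3.5), $\|v\|^2\le\Psi(g)$. Also

$$g^Tv=\|\bar u\|^2-\|\Pi(g)\|^2=O(\Psi(g)),\qquad 2\Pi(g)^Tv=g^Tv-\|v\|^2.$$

Hence $v^TQg=v^T(\Pi(g)-w(g))=O(\eta S)$. This proves (3.3). For (3.4), substitute $\bar u=Qg+\bar w$ and $\bar y=(I-Q)g-\bar w$. ∎

The next result converts a hypothesis at the single point $u^*$ into a lower bound on the global quantity $\rho$.

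PROPOSITION 3.4. *There is an absolute constant $c_0>0$ such that $\rho\le c_0J$ implies*

$$\mathbb P\big(\omega_n(\nabla^2F(u^*))\ge J\big)\le N^C\exp(-cJ).$$

*Proof.* We may assume $1/c_0\le J\le\min\{n,N-n\}$. Put $S=c_0J$. Let $B$ consist of the points of $\Sigma$ that satisfy (3.4) and $\omega_n(H)\ge J$. By Proposition 3.3 with $\eta=1/4$ and Theorem 2.3(i), it suffices to prove $\nu(g(B))\le C\exp(-J/4)$. We do so by constructing a second injective map from $\Sigma$ to the sphere whose Jacobian on $B$ is much larger.

Let $Z=\exp(-Q)$ and $\hat F(v)=F(Z^{-1}v)$. A point $u\in\Sigma$ corresponds to $\hat u=Zu\in\hat\Sigma$, with $\hat y=Z^{-1}y$. The map $u\mapsto\hat g(Zu)$ is injective by Theorem 2.3(i). Put $q_u=\|Ze_u\|$ and $q_y=\|Z^{-1}e_y\|$.

On $\Sigma$ use the measure $\ell$ equal to surface measure divided by $\|\nabla(u^Ty)\|$. With respect to $\ell$, the Jacobian (2.3) becomes

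$$\frac{u^THu}{\|u\|^2}\det(a_1H'+a_2I).$$

Under $Z$, the measure $\ell$ is multiplied by $\det Z$, and $u^THu$ is unchanged.

Let $L=P_{\hat E'}Z:E'\to\hat E'$ and $\Gamma=L^TL$. By (2.2), $L^T\hat H'L=H'$. The map $Z$ is block triangular for the flags $\operatorname{span}(u)\subset y^\perp$ and $\operatorname{span}(\hat u)\subset\hat y^\perp$, so $\det Z=q_u|\det L|/q_y$. With $P=(I+\theta H')^{-1}$, the ratio of the new Jacobian to the old one is therefore

$$\mathcal R=\frac{\det\big(q_y^{-1}(I-P)+q_u^{-1}P^{1/2}\Gamma P^{1/2}\big)}{q_y^2\det Z}.$$

Jensen's operator inequality for the logarithm [12] gives

$$\log\mathcal R\ge\operatorname{tr}Q-\operatorname{tr}(I-P)\log q_y-\operatorname{tr}(P)\log q_u+\operatorname{tr}(P\log\Gamma)-O(1).\tag{3.6}$$

By (3.4),

$$\log q_y\le CS/n,\qquad \log q_u\le-1+CS/(N-n).$$

Extend $P$ by zero and $\Gamma$ by the identity to $R^N$. On $E'$ we have $v^T\Gamma v=\min_t\|Z(v+tu)\|^2$. Thus $\Gamma$ and $Z^2$ have spectra in $[e^{-2},1]$ and differ by bounded rank. Their logarithms then differ by $O(1)$ in trace norm, so $\operatorname{tr}(P\log\Gamma)=-2\operatorname{tr}(PQ)+O(1)$.

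Put

$$X=\operatorname{tr}\big(P(I-Q)\big)+\operatorname{tr}\big(Q(I-P)\big)=\operatorname{tr}(P-P^2)+\rho+\operatorname{tr}(P-Q)^2.$$

Then $X\ge|\operatorname{tr}P-(N-n)|$ and $X\ge\operatorname{tr}(P-P^2)$. Lemma 2.1(i), (iii) gives $J\le2X+O(1)$ on $B$. From (3.6),

$$\log\mathcal R\ge X-CS(1+X/J)-O(1)\ge J/4-O(1)$$

if $c_0$ is small enough. Since $\nu(\hat g(ZB))\le1$, the area formula gives the required bound on $\nu(g(B))$. ∎

## 4. A smoothing Newton method

At the optimal level, $s=u^*+y^*$ solves the projection equation $P_Ws=\Pi_{\mathcal C^*}(s)$. We replace the unknown cone $\mathcal C^*$ by a critical cone, smooth its projection, and take one full Newton step from $s=0$. We then eliminate the primal and dual directions found by that step.

ALGORITHM 4.1.

Step 0. *Set $U_0=Y_0=\{0\}$ and $k=0$.*

Step 1. *Let $u^k$ minimize $F$ on $U_k$. Put $E_k=(U_k+Y_k)^\perp$ and $W_k=W\cap E_k$, and let $F_k$ be the reduced function on $E_k$. If $\nabla F_k(0)=0$, stop.*

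Step 2. *Form $M_k$ and $Q_k$ for a level cone of $F_k$ with statistical dimension $N-n-k$.*

Step 3. *Find $s\in E_k$ such that*

$$P_Ws=M_k+Q_ks.\tag{4.1}$$

Step 4. *Set $U_{k+1}=U_k+\operatorname{span}(P_Ws)$ and $Y_{k+1}=Y_k+\operatorname{span}(s-P_Ws)$. Increase $k$ by one and return to Step 1.*

We run fewer than $\min\{n,N-n\}$ iterations. If the algorithm stops, then $u^*\in U_k$ and $y^*\in Y_k$, and we keep the subspaces fixed thereafter.

*Remark.* Equation (4.1) says that $(P_Ws,\,s-P_Ws)$ is the solution pair on $W_k$ of the admissible quadratic

$$q_k(u)=\tfrac12u^T(Q_k^{-1}-I)u-u^TQ_k^{-1}M_k.\tag{4.2}$$

It is therefore one Newton system (1.3), with $v=Q_k^{-1}M_k$ and with $D$ equal to $Q_k^{-1}-I$ on $E_k$ and to $I$ on $E_k^\perp$. No other step accesses $A$.

We first determine the effect of one step, dropping the index $k$.

PROPOSITION 4.2. *Let $W$ be uniform, let $(u,y)$ be the solution pair of (4.2), and put $\mu=\|M\|^2/\rho\in[1/2,1]$. For all sufficiently small $\eta>0$, except with probability $N^C\exp(-c_\eta\rho)$,*

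$$\sin^2\angle(u,u^*)=1-\mu+O(\eta),\qquad \sin^2\angle(y,y^*)=1-\mu+O(\eta).$$

*Proof.* We may assume that $\rho$ is large in terms of $\eta$. Condition on $u^*$, and suppose that Proposition 3.3 holds with $S=\rho$. By Theorem 2.3(ii) and the Cauchy–Schwarz inequality, it suffices to treat $W'=W\cap E'$ as uniform.

Write

$$u=\alpha\bar u+u',\qquad y=\beta\bar y+y',\qquad s'=u'+y',$$

with $u',y'\in E'$, and put $\bar z=(I-Q)\bar u$. Equation (4.1) becomes

$$u'-Qs'=r,\qquad r=M-\beta\bar w-(\alpha-\beta)\bar z.\tag{4.3}$$

By (3.3) and (3.4), the vectors $M,\bar w,\bar z$ have norm $O(\sqrt\rho)$. Let $\mathcal V$ be the span of these vectors and their images under $Q$. It is fixed by the conditioning and has dimension at most six.

By Lemma 2.2, $(u',y')$ is the solution pair on $W'$ of a fixed quadratic. Suppose first that this pair is nonzero. Let $g'$ and $\theta'$ be its quantities (2.1), and put $\sigma=\|u'\|/\sqrt{N-n-1}$. Then $u'+\theta'y'=\sigma g'$, which together with (4.3) gives

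$$s'=B_{\theta'}\big(\sigma g'+(\theta'-1)r\big),\qquad B_\theta=(\theta(I-Q)+Q)^{-1}.\tag{4.4}$$

The Hessian of the reduced quadratic differs by bounded rank from $D=Q^{-1}-I$, for which $n_D(1)=n$ and $\omega_n(D)=\rho$. Lemma 2.1 and the exponential factor in Theorem 2.3(i) therefore give $|\log\theta'|\le\eta$, except with probability $N^C\exp(-c_\eta\rho)$. With the same exception, Theorem 2.3(i) gives

$$g'^T(Q-Q^2)g'=\rho+O(\eta\rho),\qquad \sup_{1/2\le\theta\le2}\|P_{\mathcal V}B_\theta g'\|=O(\eta\sqrt\rho).$$

Indeed, for uniform $g'$ the first estimate follows from Lemma 1.1. The second follows from a Gaussian tail bound and a grid of spacing $1/N$ in $\theta$.

Since $B_{\theta'}=I+O(\eta)$ commutes with $Q$, (4.4) implies

$$\|P_{\mathcal V}s'\|+\Big|\,\|(Q-Q^2)^{1/2}s'\|-\sigma\sqrt\rho\,\Big|=O\big(\eta(\sigma\sqrt\rho+\|r\|)\big).\tag{4.5}$$

If $(u',y')=0$, then (4.5) holds with $\sigma=0$, and we set $\theta'=1$.

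By (4.3), the relation $u'^Ty'=0$ reads

$$\|r\|^2=s'^T(Q-Q^2)s'+s'^T(I-2Q)r.$$

As $(I-2Q)r\in\mathcal V$, estimate (4.5) yields

$$\|r\|^2=(1+O(\eta))\,\sigma^2\rho.\tag{4.6}$$

In particular $\sigma=O(\Theta)$, where $\Theta=1+|\alpha|+|\beta|$.

The vectors $\bar u,\bar y$ are orthogonal to $E'$. Hence $\bar u^Tr=\bar z^Ts'$ and $\bar y^Tr=(\bar w-\bar z)^Ts'$, and both are $O(\eta\rho\Theta)$ by (4.5). On the other hand, (3.3) gives

$$g^T\bar z=\bar u^T\bar w=\rho+O(\eta\rho),\qquad \bar u^TM=\mu\rho+O(\eta\rho).$$

Taking the inner product of the definition of $r$ with $g$ shows that $\alpha-\beta=O(\eta\Theta)$. Taking it with $\bar u$ and using (3.4) shows that $\beta-\mu=O(\eta\Theta)$. For small $\eta$ it follows that $\Theta=O(1)$ and $\alpha,\beta=\mu+O(\eta)$.

Now (3.3) and (4.6) give

$$\sigma^2=\|M-\mu\bar w\|^2/\rho+O(\eta)=\mu(1-\mu)+O(\eta).$$

Thus $\sin^2\angle(u,u^*)=\sigma^2/(\alpha^2+\sigma^2)+O(\eta)=1-\mu+O(\eta)$. The same computation applies to $y$, because $\|y'\|=\sqrt{n-1}\,\sigma/\theta'$. ∎

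THEOREM 4.3. *Let $F$ be any admissible function on $R^N$, and let $W$ be a uniform $n$-dimensional subspace. Let $0<\eta<1/2$, $J>0$, and $1\le K<\min\{n,N-n\}$. Outside an event of probability at most*

$$N^{CK^2}\exp(-c_\eta J),$$

*the inequality $\omega_n(\nabla^2F(u^*))\ge J$ implies that, for all $0\le k<K$,*

$$\begin{aligned}\operatorname{dist}(u^*,U_{k+1})^2&\le(\tfrac12+\eta)\operatorname{dist}(u^*,U_k)^2,\\ \operatorname{dist}(y^*,Y_{k+1})^2&\le(\tfrac12+\eta)\operatorname{dist}(y^*,Y_k)^2.\end{aligned}\tag{4.7}$$

*The constants do not depend on $F$, $n$, or $N$.*

*Proof.* We may assume $J\le\min\{n,N-n\}$, by Lemma 2.1(iv). We may also assume that $J$ exceeds a large multiple of $K^2$, since otherwise the bound is vacuous.

Let $(u_k^*,y_k^*)$ be the solution pair of $(F_k,W_k)$. By Lemma 2.2, its norms are $\operatorname{dist}(u^*,U_k)$ and $\operatorname{dist}(y^*,Y_k)$. By Lemmas 2.1 and 2.2, the width hypothesis implies

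$$\omega_{n-k}(\nabla^2F_k(u_k^*))\ge J-O(k)\ge J/2.\tag{4.8}$$

Let $\mathcal B_k$ be the event that the width in (4.8) is at least $J/2$ and (4.7) fails at step $k$.

Suppose that $F_k$ is fixed and $W_k$ is uniform. If $\rho\le c_0J/2$, apply Proposition 3.4. Otherwise apply Proposition 4.2 with a smaller $\eta$, recalling that $\mu\ge1/2$. In both cases $\mathcal B_k$ has probability at most $\pi_0=N^C\exp(-c_\eta J)$, uniformly in $F_k$. We may assume $\pi_0\le1$.

In the actual run, $W_k$ is not conditionally uniform. For $j\le k$, let $\pi_{j,k}$ be the supremum of the probability of $\mathcal B_k$ over runs started at step $j$ with a fixed admissible $F_j$ and a uniform $W_j$. The solution pair of $q_j$ determines $F_{j+1}$. Theorem 2.3(ii), applied to $q_j$, and Hölder's inequality give

$$\pi_{j,k}\le(3N)^p\,\pi_{j+1,k}^{\,1-1/p},\qquad \pi_{k,k}\le\pi_0.$$

Take $p=2K$. Since $(1-1/p)^K\ge1/2$, we obtain $\pi_{0,k}\le(3N)^{2K^2}\pi_0^{1/2}$. Summing over $k<K$ completes the proof. ∎

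Lemma 2.1(iv) gives the following consequence.

COROLLARY 4.4. *In Theorem 4.3, the width hypothesis may be replaced by the hypothesis that $\nabla^2F(u^*)$ has condition number at most $\kappa$, with*

$$J=\tfrac12\min\{n,\ N-n,\ \sqrt{n(N-n)/\kappa}\}.$$

For fixed $\eta$ and $n/N$ bounded away from 0 and 1, the failure probability is thus at most $1/N$ whenever $1\le\kappa\le cN^2/(K^4\log^2N)$. Here $c$ depends on $\eta$ and on the bounds for $n/N$.

## 5. Applications

**Sums of Euclidean norms.** Fix $d\ge2$ and $\delta_0>0$, and assume $\delta_0\le n/N\le1-\delta_0$. In this part, constants may depend on $d$ and $\delta_0$. We apply Algorithm 4.1 to the hyperboloid approximation [9]

$$F(u)=\sum_{i=1}^mR_i,\qquad R_i=\sqrt{\|u_i-b_i\|^2+t^2},\tag{5.1}$$

which is admissible for every $t>0$.

LEMMA 5.1. *Let $W$ be uniform. For every fixed $b\ne0$ and $t>0$, except with probability $Ce^{-cm}$,*

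$$\omega_n(\nabla^2F(u^*))\ge cm,\qquad F(u^*)\ge c\sqrt m\,\|u^*\|.$$

*The constants do not depend on $b$ or $t$.*

*Proof.* Evaluate everything at $u=u^*$, and put $\sigma=\|u\|/\sqrt{N-n}$. By (2.1),

$$\sigma g=u+\theta y,\qquad \sigma\sqrt n=\theta\|y\|.\tag{5.2}$$

Since $\|y_i\|\le1$, we have $\sigma\le C\theta$. The $i$th block of $H$ has the eigenvalue $1/R_i$ with multiplicity $d-1$, and one further eigenvalue $t^2/R_i^3\le1/R_i$.

Let $0<\zeta\le\delta_0/2$ be a constant chosen below. By Theorem 2.3(i), we may assume

$$|n_H(\theta)-n|\le\zeta m.\tag{5.3}$$

It follows that $\sum_i\theta/(\theta+R_i)\ge\delta_0m/2$. So $R_i\le C\theta$ on a set $I$ of at least $\delta_0m/4$ indices.

As $\|g\|^2=N$, at least $\delta_0m/8$ of these indices have $\|g_i\|\le C$. For them, (5.2) gives $\|b_i\|\le C_1\theta$. Hence $\|b_i\|\le C_1\theta$ also holds on the deterministic set $I_0$ of the $\lfloor\delta_0m/8\rfloor$ indices with smallest $\|b_i\|$.

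We claim that at least $cm$ indices satisfy

$$c\theta\le R_i\le C\theta.\tag{5.4}$$

If $t\ge\delta_0\theta/32$, the indices in $I$ do.

Suppose instead that $t<\delta_0\theta/32$. By (5.3), $\sum_i(1+\theta t^2/R_i^3)^{-1}\ge\delta_0m/2$. So at least $\delta_0m/4$ indices have $R_i^3\ge\delta_0\theta t^2/4\ge8t^3$. For these, $\|y_i\|^2=1-t^2/R_i^2\ge3/4$. Then (5.2) gives $\sigma\ge c_1\theta$.

Put $L=(C_1+2)/c_1$. By Theorem 2.3(i) and a binomial tail bound, at least $cm$ indices in $I_0$ satisfy $L\le\|g_i\|\le2L$, except with probability $Ce^{-cm}$. For each of them, $u_i-b_i=\sigma g_i-b_i-\theta y_i$ has norm between $\theta$ and $C\theta$. This proves (5.4).

Because $d\ge2$, each index in (5.4) contributes at least a constant to $\omega_H(\theta)$. Thus $\omega_H(\theta)\ge c_2m$, where $c_2$ does not depend on $\zeta$. Choose $\zeta\le c_2/2$ and apply Lemma 2.1(i) to get the first assertion. Finally, (5.4) gives $F(u)\ge cm\theta\ge c'\sqrt m\,\|u\|$. ∎

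THEOREM 5.2. *Let $d\ge2$ and $\delta_0\le n/(md)\le1-\delta_0$, and let $\operatorname{range}A^T$ be uniformly distributed. Fix any $b\ne0$ and any $\varepsilon$ with*

$$\exp\big(-c\sqrt{m/\log m}\big)\le\varepsilon\le1/2.$$

*Apply Algorithm 4.1 to (5.1) with $t=\varepsilon\|b\|/(3m^2)$. With probability at least $1-Ce^{-cm}$, after*

$$K=\lceil3\log_2(1/\varepsilon)+C\rceil$$

*Newton systems, the point $x^K$ defined by $A^Tx^K=u^K$ satisfies $f(x^K)\le(1+\varepsilon)\min f$. The constants depend only on $d$ and $\delta_0$.*

*Proof.* Use Lemma 5.1 and Theorem 4.3 with $\eta=1/10$ and $J=cm$. The restriction on $\varepsilon$ makes the total failure probability at most $Ce^{-cm}$. Since $F$ is $\sqrt m$-Lipschitz,

$$F(u^K)\le F(u^*)+\sqrt m\,(3/5)^{K/2}\|u^*\|\le\big(1+C(3/5)^{K/2}\big)F(u^*)\le(1+\varepsilon/3)F(u^*).$$

Except with probability $Ce^{-cm}$, we also have $\min f\ge\operatorname{dist}(b,W)\ge\|b\|/m$. Therefore

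$$F(u^*)\le\min f+mt\le(1+\varepsilon/3)\min f.$$

The result follows from $f(x^K)\le F(u^K)$. ∎

**General nonsmooth convex functions.** The next result needs no structure in the objective. It covers $d=1$, arbitrary weights and block sizes, and any sum of norms subject to homogeneous Gaussian equality constraints.

THEOREM 5.3. *Let $\varphi:R^N\to R$ be convex and $L$-Lipschitz, and let $W$ be a uniform $n$-dimensional subspace. Fix $R>0$ and $0<\varepsilon\le1$, and assume $K=\lceil3\log_2(1/\varepsilon)\rceil+6<\min\{n,N-n\}$. Outside an event of probability at most*

$$N^{CK^2}\exp\big(-c\min\{n,\ N-n,\ \varepsilon\sqrt{n(N-n)}\}\big),$$

*the following holds. If $\varphi$ has a minimizer on $W$ of norm at most $R$, then $K$ Newton systems produce $u^K\in W$ with*

$$\varphi(u^K)\le\min_W\varphi+2\varepsilon LR.$$

*Proof.* Put $t=\varepsilon R/L$ and $\lambda=\varepsilon L/R$. Convolve the Moreau envelope of $\varphi$, with parameter $t$, with a sufficiently narrow symmetric smooth kernel. The result $\tilde\varphi$ satisfies $|\tilde\varphi-\varphi|\le tL^2/2$ and $0\preceq\nabla^2\tilde\varphi\preceq I/t$.

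Apply Algorithm 4.1 to $F=\tilde\varphi+\lambda\|\cdot\|^2/2$. Its Hessians have condition number at most $2/\varepsilon^2$. If $\hat u$ is the given minimizer, then

$$\tfrac\lambda2\|u^*-\hat u\|^2\le F(\hat u)-F(u^*)\le tL^2+\tfrac\lambda2R^2,$$

so $\|u^*\|\le3R$. Since $\nabla F(u^*)\perp W$, Corollary 4.4 with $\eta=1/10$ gives

$$F(u^K)-F(u^*)\le\tfrac12(\lambda+1/t)(3/5)^K\,9R^2\le\varepsilon LR/2.$$

Adding the regularization error $tL^2+\lambda R^2/2=3\varepsilon LR/2$ proves the theorem. ∎

## 6. Conclusions

On a uniformly random subspace, a width hypothesis at the solution gives, with high probability, a global linear rate common to all admissible functions. The factor $1/2$ comes from the inequality $\|M\|^2\ge\rho/2$, which holds for every convex cone. For sums of Euclidean norms with fixed $d\ge2$ and proportional dimensions, the hypothesis holds with high probability whatever the right-hand side.

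Three questions are left open.

1. We have not removed the width hypothesis. It fails for a very fine smoothing of a nondegenerate vertex of a linear program, and Theorem 5.3 accordingly stops at accuracy $\log^3N/N$ in proportional dimensions.
2. Algorithm 4.1 uses dense weights defined by Gaussian integrals. We claim no running time for it and have not tested it numerically. It would be useful to obtain Theorem 5.2 with block diagonal weights.
3. The proofs use the rotation invariance of $W$. They do not bound the number of systems formed from the sparse matrices of facility location or Steiner trees.
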